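\documentclass[journal,10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qa}{\widehat{\mathcal{Q}}}
\newcommand{\Xa}{\widehat{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Bl}{\widehat{\mathcal{B}}^{l}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ks}{K^{\mathrm{sig}}}
\newcommand{\suf}{\operatorname{suf}}
\newcommand{\pre}{\operatorname{pre}}

\begin{document}
\title{Trading Size for Overlap between Asynchronous $l$-Complete Approximations and Quotient Based Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many states an abstraction needs to be behaviorally as tight as the strongest asynchronous $l$-complete approximation (SA$l$CA), if each original state may be related to at most $r$ abstract states. We consider live and reachable state machines over a fixed set of $k\geq2$ external symbols and write $M=k^l$. The SA$l$CA has $O(M)$ states, but its cells overlap. The quotient by $l$-long futures has $r=1$, but up to $2^{\Theta(M)}$ states. We embed both in one family of abstractions, which achieves $2^{O(l+\sqrt{M/r})}$ states for every $r$. In the worst case, this exponent is optimal up to a constant factor when the abstract state is determined by the original state and an $r$-state automaton reading the external signal. For arbitrary simulation relations it is optimal up to a factor $O(\sqrt{\log 2r})$. In particular, the best partition has $2^{\Theta(\sqrt M)}$ cells in the worst case, which is achieved by looking $l/2$ steps into the past and $l/2$ steps into the future. For piecewise affine systems of dimension $d$ and entropy $h$ whose mode and external symbol determine the active affine map, this partition grows at an exponential rate of at most $dh/2$. For every $d$ there is such a system on which no partition does better.
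\end{abstract}

\section{Introduction}

A finite state abstraction replaces a hybrid system by a model to which symbolic verification and synthesis methods apply. Its usefulness depends on how much spurious behavior it has, on how many states it has, and on how hard it is to keep track of the abstract state while the system runs. In this paper we fix the first of these and study the trade-off between the other two.

Two established techniques lie at opposite ends of this trade-off. A \emph{quotient based abstraction} (QBA) \cite{Tabuada} is built from a partition of the state space, so the abstract state is a function of the original state. The \emph{strongest asynchronous $l$-complete approximation} (SA$l$CA) \cite{MR,SR} is usually realized by storing the last $l$ external symbols. A state can be reached along many strings, so the cells of this realization overlap, and memory is needed to choose among them.

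Schmuck, Tabuada and Raisch \cite{STR} compared the two techniques. They showed that grouping states by their sets of $l$-long output futures gives a quotient whose behavior is contained in that of the SA$l$CA \cite[Thm.~7]{STR}. Overlap can therefore be avoided without loss of behavioral accuracy. However, with $k$ external symbols and $M=k^l$, this replaces fewer than $2M$ states by up to $2^{\Theta(M)}$. It is natural to ask whether a better partition avoids the blow-up and, if not, how much overlap is needed to avoid it.

Related questions have been studied from several directions. Feedback refinement relations \cite{RWR} and memoryless concretization relations \cite{CMGJ} describe when overlapping cells can be used without memory, and \cite{CGJ} relates types of simulation relations to controller architectures. These results are structural rather than quantitative. Lower bounds on the size of abstractions were obtained in \cite{DG} for autonomous deterministic systems and a metric notion of accuracy; they are the same for covers and for partitions. We are not aware of earlier bounds on the size as a function of the overlap.

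Our starting point is the idea of \cite{STR} to shift the window of $l$ symbols relative to the current time. There it is used to construct realizations of the SA$l$CA, while quotients are formed only from futures. We split the window into a \emph{set} of pasts, one stored string, and a \emph{set} of futures. Describing a state by both its past and its future is familiar from the universal automaton of a language \cite{LS} and from structural indexes in databases \cite{KBNK,UD}. Our lower bounds use random dispersers \cite{Sipser} and a counting argument in the spirit of space--time trade-offs for range searching \cite{Chazelle}.

In Sec.~\ref{sec:window} we show that, for every live and reachable state machine, every such split gives an abstraction which simulates it and is as tight as the SA$l$CA. For fixed $k$, this yields $2^{O(l+\sqrt{M/r})}$ states at overlap $r$. In Sec.~\ref{sec:lower} we prove worst-case lower bounds. They match this exponent for partitions and for memory driven by the external signal, and leave a gap of $O(\sqrt{\log 2r})$ for general simulation relations. Hence the blow-up of QBA can be reduced to $2^{\Theta(\sqrt M)}$ but no further, and a size polynomial in $M$ can be guaranteed only with overlap $\Omega(M/l^3)$. In Sec.~\ref{sec:pwa} we show that, for a class of piecewise affine systems, the same construction halves the worst-case growth rate of QBA, and that this is again optimal.

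\section{Preliminaries}

We fix notation in Sec.~\ref{sec:notation}, recall the setting of \cite{STR} in Sec.~\ref{sec:model}, and state the problem in Sec.~\ref{sec:problem}.

\subsection{Notation}\label{sec:notation}

A signal $\omega:\mathbb N_0\to W$ is extended to $\mathbb Z$ by $\omega(t)=\diamond$ for $t<0$, where $\diamond\notin W$. We write $\omega|_{[t,t']}$ for the string $\omega(t)\cdots\omega(t')$, which is the empty string $\lambda$ if $t'<t$. The first and the last $n$ symbols of a string $v$ are denoted by $\pre_n(v)$ and $\suf_n(v)$. Logarithms are to base $2$ unless indicated otherwise.

\subsection{The Original System}\label{sec:model}

A \emph{state machine} is a tuple $\Q=(X,U,Y,\delta,X_0)$ with states $X$, inputs $U$, outputs $Y$, transitions $\delta\subseteq X\times U\times Y\times X$ and initial states $\emptyset\neq X_0\subseteq X$. Throughout, $U$, $Y$ and the external signal space $W\in\{U\times Y,Y\}$ are fixed, and
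\[
2\leq k:=|W|<\infty,\qquad l\geq1,\qquad M:=k^l .
\]
We write $x\xrightarrow{w}x'$ if there is a transition $(x,u,y,x')\in\delta$ such that $(u,y)$ projects to $w\in W$. A \emph{trajectory} is a pair $(\omega,\xi)$ with $\xi(0)\in X_0$ and $\xi(t)\xrightarrow{\omega(t)}\xi(t+1)$ for all $t\geq0$. The \emph{behavior} $\B(\Q)$ is the set of signals $\omega$ of all trajectories.

\begin{definition}
A state machine $\Q$ is a \emph{plant} if it is live and reachable, i.e., every state lies on a trajectory, and if
\begin{equation}\label{eq:sep}
(x,u,y,x'),\,(x,\tilde u,\tilde y,\tilde x')\in\delta\ \Rightarrow\ (x,u,\tilde y,x')\in\delta .
\end{equation}
\end{definition}

These are the standing assumptions of \cite{STR}. The set $X$ may be infinite. Condition \eqref{eq:sep} holds whenever each state has only one output. Our upper bounds do not use it, and our examples satisfy it.

The sets of $n$-long \emph{pasts} and \emph{futures} of a state $x$ of a plant are
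\begin{align*}
P_n(x)&:=\{\omega|_{[t-n,t-1]}\mid(\omega,\xi)\text{ is a trajectory},\ t\geq0,\ \xi(t)=x\},\\
F_n(x)&:=\{\omega|_{[t,t+n-1]}\mid(\omega,\xi)\text{ is a trajectory},\ t\geq0,\ \xi(t)=x\}.
\end{align*}
Both are nonempty. We also write
\[
\Pi_n:=\{\omega|_{[t-n+1,t]}\mid\omega\in\B(\Q),\ t\geq0\},\qquad V_n:=\Pi_n\cup\{\diamond^n\},\qquad N_n:=|V_n| .
\]
Thus $V_n$ consists of all $n$-long substrings of the extended signals, $N_0=1$, and $N_n\leq1+k+\dots+k^n<2k^n$. Since $N_{n+n'}\leq N_nN_{n'}$, the \emph{entropy} $h:=\lim_{n\to\infty}\frac1n\log N_n$ exists.

The behavior of the SA$l$CA of $\Q$ is
\[
\Bl:=\{\omega\in W^{\mathbb N_0}\mid\omega|_{[t-l,t]}\in\Pi_{l+1}\text{ for all }t\geq0\},
\]
and its standard realization has the state set $V_l$ \cite[Prop.~1]{STR}. The window $\omega|_{[-1,l-1]}$ contains exactly one $\diamond$, which fixes its position in time. Therefore
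\begin{equation}\label{eq:prefix}
\text{the first $l$ symbols of any }\omega\in\Bl\text{ are the first $l$ symbols of a signal in }\B(\Q).
\end{equation}

\subsection{Tightness, Size and Overlap}\label{sec:problem}

\begin{definition}
An \emph{abstraction} of a plant $\Q$ is a finite state machine $\Qa=(\Xa,U,Y,\widehat\delta,\Xa_0)$ together with a simulation relation $\R\subseteq X\times\Xa$ w.r.t.\ $W$. That is,
\begin{enumerate}
\item[(i)] every $x\in X_0$ is related to some $q\in\Xa_0$, and
\item[(ii)] if $(x,q)\in\R$ and $x\xrightarrow{w}x'$, then $q\xrightarrow{w}q'$ for some $q'$ with $(x',q')\in\R$.
\end{enumerate}
Its \emph{size} is $|\Xa|$ and its \emph{overlap} is $\max_{x}|\{q\mid(x,q)\in\R\}|$. It is \emph{$l$-tight} if $\B(\Qa)\subseteq\Bl$.
\end{definition}

If the overlap is $r$, the abstract state is determined by the original state and $\lceil\log r\rceil$ further bits. In the SA$l$CA, the missing information is computed from the external signal alone. We single out this case.

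\begin{definition}\label{def:sig}
An abstraction is \emph{signal driven with memory $r$} if there are a map $\gamma:\{1,\dots,r\}\times W\to\{1,\dots,r\}$ and a partial map $\phi:X\times\{1,\dots,r\}\to\Xa$ with the following property. For every trajectory $(\omega,\xi)$ of $\Q$, the equations
\[
\mu(0)=1,\qquad\mu(t+1)=\gamma(\mu(t),\omega(t)),\qquad\widehat\xi(t)=\phi(\xi(t),\mu(t))
\]
define a trajectory $(\omega,\widehat\xi)$ of $\Qa$, and $\R$ is the set of all pairs $(\xi(t),\widehat\xi(t))$ obtained in this way.
\end{definition}

Let $K(\Q,l,r)$ be the least size of an $l$-tight abstraction of $\Q$ with overlap at most $r$. Let $\Ks(\Q,l,r)$ be the least size of an $l$-tight abstraction which is signal driven with memory $r$. Their suprema over all plants are denoted by $K(l,r)$ and $\Ks(l,r)$. Memory $r$ implies overlap at most $r$, so $K\leq\Ks$.

\begin{remark}
The case $r=1$ is that of partitions. By reachability, a simulation relation of overlap $1$ is a map $X\to\Xa$ which preserves initial states and transitions. The quotient of $\Q$ by the fibers of this map therefore has its behavior in $\B(\Qa)$. Conversely, every finite quotient is signal driven with memory $1$. Hence $K(\Q,l,1)=\Ks(\Q,l,1)$ is the least number of cells of a partition of $X$ whose quotient is $l$-tight.
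\end{remark}

\section{Window Abstractions}\label{sec:window}

The idea of a window abstraction is to store only $j$ of the $l$ symbols explicitly. For the $p$ symbols before them and the $m$ symbols after them, it records the sets of strings which are compatible with the current state.

\subsection{Construction}

\begin{definition}\label{def:window}
Given a plant $\Q$ and $p,j,m\in\mathbb N_0$ with $p+j+m=l$, let
\[
\phi(x,s):=\big(\{a\in V_p\mid as\in P_{p+j}(x)\},\ s,\ F_m(x)\big)\qquad\text{for }x\in X,\ s\in P_j(x).
\]
The \emph{window abstraction} $\Qa^{p,j,m}$ is given by
\begin{align*}
\Xa&:=\{\phi(x,s)\mid x\in X,\ s\in P_j(x)\},\\
\Xa_0&:=\{\phi(x,\diamond^j)\mid x\in X_0\},\\
\widehat\delta&:=\big\{\big(\phi(x,s),u,y,\phi(x',\suf_j(sw))\big)\ \big|\ (x,u,y,x')\in\delta,\ s\in P_j(x)\big\},\\
\R&:=\{(x,\phi(x,s))\mid x\in X,\ s\in P_j(x)\},
\end{align*}
where $w$ is the projection of $(u,y)$ to $W$.
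\end{definition}

For $j=l$, both sets equal $\{\lambda\}$ and we recover the standard realization of the SA$l$CA. For $m=l$ and $W=Y$, we recover the $l$-th quotient state machine of \cite[Def.~10]{STR}.\footnote{In \cite[Prop.~2]{STR} the partition by $F_l$ is identified with the result of the bisimulation refinement algorithm. The latter can be finer, as it also separates states which generate the same strings but branch differently. We do not use this identification, and our lower bounds hold for all partitions.} We refer to $\Qa^{0,0,l}$ as the QBA for either choice of $W$. For $j=0$ every window abstraction is a quotient, and we call $\Qa^{\lfloor l/2\rfloor,0,\lceil l/2\rceil}$ the \emph{centered quotient}.

\subsection{Tightness and Size}

\begin{theorem}\label{thm:window}
For every plant and all $p+j+m=l$, $\Qa^{p,j,m}$ is an $l$-tight abstraction. It is signal driven with memory $N_j$ and has at most $N_j\,2^{N_p+N_m}$ states.
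\end{theorem}
\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

Intuitively, spurious behavior arises because consecutive abstract transitions may come from different original states of the same cell. Such a change of state preserves the recorded pasts and futures. Information about pasts thus propagates forward along an abstract trajectory, and information about futures propagates backward. The two meet at a transition of the plant, which certifies $p+j+1+m$ consecutive symbols. In contrast to the shifted realizations in \cite[Thm.~3]{STR}, no uniqueness of futures is needed for simulation, because the abstraction never commits to a single future.

Tightness depends on $p$ and $m$ only through their sum, whereas the exponent $N_p+N_m$ is governed by the larger one. Balancing them gives the following bound.

\begin{corollary}\label{cor:upper}
For all $l,r\geq1$ it holds that $K(l,r)\leq\Ks(l,r)\leq2M\cdot2^{6k\sqrt{M/r}}$.
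\end{corollary}
\begin{proof}
Given a plant, let $j\leq l$ be maximal with $N_j\leq r$. If $j=l$, then $\Qa^{0,l,0}$ has $N_l<2M$ states. Otherwise $r<N_{j+1}<2k^{j+1}$, so $k^{l-j+1}<2k^2M/r$. For $p=\lfloor(l-j)/2\rfloor$ and $m=\lceil(l-j)/2\rceil$ we obtain $N_p+N_m<4k^{(l-j+1)/2}<6k\sqrt{M/r}$. Now apply Thm.~\ref{thm:window}.
\end{proof}

\subsection{Example}

Consider the running example of \cite{STR}, where $W=Y$. Its states $x_1,\dots,x_5$ have the outputs $y_1,y_2,y_3,y_4,y_1$, its initial states are $x_1$ and $x_5$, and its transitions are
\[
x_1\to x_2\rightleftarrows x_3\rightleftarrows x_4\leftarrow x_5 .
\]
For $l=2$, the SA$l$CA $\Qa^{0,2,0}$ has eight states. Its overlap is four, attained by $P_2(x_3)=\{y_1y_2,y_3y_2,y_1y_4,y_3y_4\}$. The QBA $\Qa^{0,0,2}$ separates all five states. The centered quotient $\Qa^{1,0,1}$ merges $x_1$ and $x_5$ and has four states. All three are $2$-tight.

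The difference can be much larger. Let $l\geq2$ and fix a symbol $0\in W$. Take a plant which has, for every nonempty $S\subseteq W^{l-1}$, an initial state from which it generates $0$, then any string of $S$, and then $0$ forever. Its QBA has at least $2^{M/k}-1$ states. By Thm.~\ref{thm:window}, its centered quotient has $2^{O(\sqrt M)}$ states for fixed $k$.

\section{Lower Bounds}\label{sec:lower}

We now show that, in the worst case, no other construction improves substantially on Cor.~\ref{cor:upper}.

\subsection{A Family of Test Plants}

We say that a state \emph{emits} $w\in W$ if all its outgoing transitions have the external symbol $w$. If $W=Y$, we allow every input on each of them. A \emph{chain} for a string $v$ is a path of $|v|$ new states which emit the symbols of $v$ in order. We again fix a symbol $0\in W$.

\begin{definition}\label{def:test}
Let $\cA$ and $\cC$ be nonempty sets with
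\begin{equation}\label{eq:budget}
|\cA|\,|\cC|\leq M/k^3,
\end{equation}
and let $\Gamma:\cA\to2^{\cC}$. Put $n_1:=\lfloor\log_k|\cA|\rfloor+1$ and $n_2:=\lfloor\log_k|\cC|\rfloor+1$. Identify $\cA$ and $\cC$ with proper subsets of $W^{n_1}$ and $W^{n_2}$, and let $\Gamma(a):=\emptyset$ for $a\in W^{n_1}\setminus\cA$. The \emph{test plant} $\Q_\Gamma$ consists of a sink which emits $0$ forever and, for every $T\subseteq\cC$, of
\begin{enumerate}
\item[(i)] a \emph{hub} $x_T$ which emits $0$;
\item[(ii)] for every $a\in W^{n_1}$ with $\Gamma(a)\subseteq T$, a chain for $a$ which leads to $x_T$;
\item[(iii)] for every $c\in W^{n_2}\setminus T$, a chain for $c$ which is entered from $x_T$ and leads to the sink.
\end{enumerate}
The initial states are the first states of the chains in (ii).
\end{definition}

Every hub has chains of both kinds and every state has one output, so $\Q_\Gamma$ is a finite plant. Its signals are exactly the sequences $a\,0\,c\,00\cdots$ with $a\in W^{n_1}$ and $c\in W^{n_2}\setminus\Gamma(a)$. By \eqref{eq:budget}, the string $a0c$ has length at most $l$.

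We say that a string \emph{reaches} an abstract state $q$ if it labels a path from $\Xa_0$ to $q$.

\begin{lemma}\label{lem:test}
Let $(\Qa,\R)$ be an $l$-tight abstraction of $\Q_\Gamma$. If $a\in\cA$ reaches $q$ and $(x_T,q)\in\R$, then $\Gamma(a)\subseteq T$.
\end{lemma}
\begin{proof}
Let $c\in\cC\setminus T$. There is an infinite path labeled $0c00\cdots$ from $x_T$, and by simulation also from $q$. Hence $a0c00\cdots\in\B(\Qa)\subseteq\Bl$. By \eqref{eq:prefix}, some signal of $\Q_\Gamma$ starts with $a0c$, so $c\notin\Gamma(a)$.
\end{proof}

If the overlap is small, many strings which lead to the same hub must share an abstract state. For a random $\Gamma$, their sets $\Gamma(a)$ cover a large part of $\cC$. By Lem.~\ref{lem:test}, such a state can be related to only a small proportion of the hubs, so many abstract states are needed.

\subsection{The Trade-off between Size and Overlap}

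\begin{theorem}\label{thm:lower}
For all $l,r\geq1$ it holds that
\begin{enumerate}
\item[(i)] $K(l,r)\geq M$,
\item[(ii)] $K(l,r)\geq\frac12\exp(b_1/16)$, where $b_1:=\Big\lfloor\sqrt{M/(2k^3r\lceil\log 8r\rceil)}\Big\rfloor$, and
\item[(iii)] $\Ks(l,r)\geq2^{b_2/k}$, where $b_2:=\Big\lfloor\sqrt{M/(8k^3r)}\Big\rfloor$.
\end{enumerate}
Each bound already holds for a finite plant in which every state has one output.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Together with Cor.~\ref{cor:upper}, this gives our main result.

\begin{corollary}\label{cor:main}
Uniformly in $l,r\geq1$, with constants depending only on $k$,
\begin{align*}
\log K(l,1)&=\Theta\big(\sqrt M\big),\\
\log\Ks(l,r)&=\Theta\big(l+\sqrt{M/r}\big),\\
\Omega\Big(l+\sqrt{M/(r\log2r)}\Big)\leq\log K(l,r)&\leq O\big(l+\sqrt{M/r}\big).
\end{align*}
\end{corollary}
\begin{proof}
Thm.~\ref{thm:lower}\,(i) gives $\log K(l,r)\geq l$, which absorbs the rounding and the factor $\frac12$ in (ii) and (iii). The first line is the case $r=1$ of the second, since $l=O(\sqrt M)$.
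\end{proof}

Thus the centered quotient has the best worst-case exponent of all partitions, up to a constant factor. In the same sense, a shift register is the best automaton for summarizing the external signal. The corollary also locates the overlap at which the size becomes polynomial. Overlap $\lceil M/l^2\rceil$ guarantees size $M^{O(1)}$. Conversely, such a guarantee requires $r\log2r=\Omega(M/l^2)$, and hence $r=\Omega(M/l^3)$. The overlap of the SA$l$CA, which is below $2M$, is therefore necessary in the worst case up to a factor polylogarithmic in $M$.

\begin{remark}
On the level of growth rates, one countable plant serves for all $l$ and $r$. Take the disjoint union, over all $n$ and $i$ with $b_1\geq1$, of the test plants used in Thm.~\ref{thm:lower}\,(ii) for window length $n$ and overlap $2^i$. Precede each initial chain by a header which encodes $(n,i)$ in a prefix-free code of length $O(\log(n+i+1))$. Lem.~\ref{lem:test} and the proof of (ii) apply to a component, with the header prepended to $a$, whenever $n$ plus the header length is at most $l$. Choosing $i=\lceil\rho l\rceil$ and $n=l-O(\log l)$, and using Cor.~\ref{cor:upper}, we see that this plant $\Q^*$ satisfies
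\[
\lim_{l\to\infty}\frac1l\log\log K\big(\Q^*,l,2^{\lceil\rho l\rceil}\big)=\frac{\log k-\rho}{2}\qquad\text{for all }0\leq\rho<\log k .
\]
\end{remark}

\section{Comparison for Piecewise Affine Systems}\label{sec:pwa}

The hubs of a test plant encode arbitrary sets of strings. For the following class of systems this is impossible, and the doubly exponential growth disappears. The saving obtained by centering the window persists.

\subsection{Growth Rates of Quotients}

By a \emph{polyhedron} we mean the solution set of finitely many strict or non-strict affine inequalities.

\begin{definition}\label{def:pwa}
A plant is \emph{piecewise affine of dimension $d$} if $X\subseteq G\times\mathbb R^d$ for a finite set $G$ of modes, each set $\{z\mid(g,z)\in X_0\}$ is a polyhedron, and for all $g\in G$ and $w\in W$ the transitions from mode $g$ with external symbol $w$ are exactly
\[
(g,z)\xrightarrow{w}(g_w,f_{g,w}(z)),\qquad z\in Z_{g,w},
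\]
for some mode $g_w$, affine map $f_{g,w}$ and possibly empty polyhedron $Z_{g,w}$.
\end{definition}

Note that the mode and the external symbol determine the affine map. With $W=U\times Y$, the definition covers switched affine systems on $X=X_0=\mathbb R^d$ with finitely many inputs and a quantized output whose level sets are polyhedra.

\begin{theorem}\label{thm:pwa}
Let $d\geq1$.
\begin{enumerate}
\item[(i)] For every plant $\Q$ as in Def.~\ref{def:pwa} there is a constant $C$ such that $\Qa^{p,0,m}$ has at most $Cl^C(N_p+N_m)^d$ states whenever $p+m=l\geq1$. In particular, the QBA has at most $2^{(dh+o(1))l}$ states, and the centered quotient gives
\[
K(\Q,l,1)\leq2^{(dh/2+o(1))l}.
\]
\item[(ii)] There is such a plant $\Q_d$, with $|U|=d+2$, $|Y|=2$, $W=U\times Y$ and $h=1$, such that for all $l\geq2$ its QBA has at least $2^{d(l-1)}$ states and
\[
K(\Q_d,l,1)\geq2^{d(\lfloor l/2\rfloor-1)}.
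\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pwa} for (i) and Sec.~\ref{sec:registers} for (ii).
\end{proof}

The SA$l$CA has $N_l=2^{(h+o(1))l}$ states in every dimension. For $d\leq2$, the centered quotient therefore removes all overlap without increasing the growth rate. For every $d\geq3$ there is a plant on which no partition can do so. The following table summarizes the comparison.

\begin{center}
\begin{tabular}{l|c|c|c}
 & overlap & worst-case size (fixed $k$) & growth rate for Def.~\ref{def:pwa} (attained by $\Q_d$)\\\hline
SA$l$CA & $<2M$ & $\Theta(M)$ & $h$\\
centered quotient & $1$ & $2^{\Theta(\sqrt M)}$ & $\leq dh/2$\\
QBA & $1$ & $2^{\Theta(M)}$ & $\leq dh$
\end{tabular}
\end{center}

\subsection{Example}\label{sec:registers}

The plant $\Q_d$ writes binary digits into one of $d$ registers and then reads one of them. Let $U=\{0,1,\sigma_1,\dots,\sigma_d\}$, $Y=\{0,1\}$, $G=\{\mathsf w_1,\dots,\mathsf w_d,\mathsf c,\mathsf r_1,\dots,\mathsf r_d\}$ and $X=X_0=G\times[0,1)^d$. For $i\in\{1,\dots,d\}$ and $\beta\in\{0,1\}$, the transitions are as follows, where coordinates which are not mentioned stay constant.

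\begin{center}
\begin{tabular}{c|c|c|c|c}
mode & symbol $(u,y)$ & condition & update & next mode\\\hline
$\mathsf w_i$ & $(\beta,0)$ & & $z_i\mapsto(z_i+\beta)/2$ & $\mathsf w_i$\\
$\mathsf w_i$ & $(\sigma_i,0)$ & & & $\mathsf c$\\
$\mathsf c$ & $(\sigma_i,0)$ & & & $\mathsf r_i$\\
$\mathsf r_i$ & $(0,\beta)$ & $\beta\leq2z_i<\beta+1$ & $z_i\mapsto2z_i-\beta$ & $\mathsf r_i$
\end{tabular}
\end{center}

Every state is initial, has a successor and has one output. Hence $\Q_d$ is a plant, and it satisfies Def.~\ref{def:pwa}. Thm.~\ref{thm:pwa}\,(ii) follows from three observations.

\begin{enumerate}
\item[(A1)] \emph{The entropy is $1$.} A path switches modes at most twice, at consecutive times. Each of its other steps carries one binary digit. Hence $2^n\leq N_n=O(d^2n2^n)$.

\item[(A2)] \emph{The QBA has at least $2^{d(l-1)}$ states.} The set $F_l(\mathsf c,z)$ determines the first $l-1$ binary digits of every coordinate of $z$.

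\item[(A3)] \emph{Every partition with an $l$-tight quotient has at least $2^{dn}$ cells, where $n=\lfloor l/2\rfloor-1$.} Consider the $2^{dn}$ states $(\mathsf c,z)$ whose coordinates are multiples of $2^{-n}$. Suppose that two of them share a cell and differ in coordinate $i$, with binary expansions $z_i=0.\beta_1\cdots\beta_n$ and $z_i'=0.\beta_1'\cdots\beta_n'$. The string
\[
a=(\beta_n,0)\cdots(\beta_1,0)(\sigma_i,0)
\]
leads to $(\mathsf c,z)$ from mode $\mathsf w_i$, starting at $z$ with coordinate $i$ set to zero. The string
\[
c=(\sigma_i,0)(0,\beta_1')\cdots(0,\beta_n')
\]
is a future of $(\mathsf c,z')$. So the quotient has a signal starting with $ac$. Since $|ac|=2n+2\leq l$, so does $\Q_d$, by \eqref{eq:prefix}. But two consecutive inputs $\sigma_i$ occur only along $\mathsf w_i\to\mathsf c\to\mathsf r_i$. The preceding $n$ steps then write into register $i$ and make $\beta_1,\dots,\beta_n$ its leading digits. These are the digits read afterwards, which contradicts $z_i\neq z_i'$.
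\end{enumerate}

\subsection{Comments on Control and Open Problems}

Let $W=U\times Y$ and $m\geq1$. Then $F_m(x)$ determines the inputs enabled at $x$, so exactly the same inputs are enabled at $\phi(x,s)$. As explained in \cite[Sec.~V-D]{STR}, this makes $\R^{-1}$ an alternating simulation relation. These window abstractions can therefore be used for controller synthesis. Unlike the SA$l$CA, they need a measurement of the state to evaluate $\phi$.

The benefit of overlapping cells depends on memory. Suppose that all abstract states related to initial states are initial, and that every transition $x\xrightarrow{w}x'$ is matched between \emph{all} abstract states related to $x$ and $x'$. The latter is what feedback refinement relations \cite{RWR} require for the inputs enabled in the abstraction. Choosing one related state for each $x$ then gives an abstraction of overlap $1$. An $l$-tight abstraction of this kind thus has at least $K(\Q,l,1)$ states, however much its cells overlap.

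Our lower bounds concern abstractions with the full accuracy of the SA$l$CA, and a particular specification may need much less. Two questions remain open. We do not know whether the factor $\sqrt{\log2r}$ in Cor.~\ref{cor:main} can be removed. By Thm.~\ref{thm:lower}\,(iii), an abstraction which exploits this gap cannot be signal driven with memory $r$. We also do not know the optimal growth rate for piecewise affine plants when $r$ grows exponentially with $l$.

\section{Conclusion}

We have placed the SA$l$CA and the QBA in one family of abstractions, obtained by splitting a window of $l$ symbols into a set of pasts, a stored string and a set of futures. All members simulate the plant and are as tight as the SA$l$CA. For a fixed alphabet, the family attains the optimal worst-case order of the size exponent for every amount of signal driven memory, and it is within a factor $O(\sqrt{\log2r})$ of the optimum for general overlap $r$. Without memory, the window should be centered at the present. This reduces the worst-case size of the QBA from $2^{\Theta(k^l)}$ to $2^{\Theta(k^{l/2})}$, and no partition improves the order of this exponent.

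\appendices
\section{Proofs}

This appendix contains the proofs which were postponed above.

\subsection{Proof of Thm.~\ref{thm:window}}\label{app:window}

\begin{lemma}\label{lem:splice}
In a plant, let $x\xrightarrow{w}x'$, $a\in P_n(x)$ and $c\in F_m(x')$. Then
\[
\suf_n(aw)\in P_n(x'),\qquad\pre_m(wc)\in F_m(x),\qquad awc\in\Pi_{n+m+1}.
\]
\end{lemma}
\begin{proof}
Follow a trajectory until it arrives at $x$ with past $a$, take the given transition, and continue along an infinite path from $x'$ which starts with $c$. The result is a trajectory which witnesses all three statements.
\end{proof}

\emph{1) Simulation, memory and size.} Liveness gives $\diamond^n\in P_n(x)$ for all $x\in X_0$ and all $n$. Lem.~\ref{lem:splice} gives $\suf_j(sw)\in P_j(x')$ whenever $s\in P_j(x)$ and $x\xrightarrow{w}x'$. Hence $\Xa_0$ and $\widehat\delta$ are well defined, and $\R$ is a simulation relation by construction.

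As memory we use the set $V_j$, with initial value $\diamond^j$ and update $\gamma(s,w)=\suf_j(sw)$. If this string is not in $V_j$, the update is arbitrary; this never happens along a trajectory of $\Q$. The memory at time $t$ is then $\omega|_{[t-j,t-1]}$, and Def.~\ref{def:sig} holds. The size bound follows from $\Xa\subseteq2^{V_p}\times V_j\times2^{V_m}$.

It remains to prove tightness. Fix a trajectory of $\Qa^{p,j,m}$ with signal $\omega$ and states $q_t=(A_t,s_t,C_t)$. For every $t\geq0$ there is a transition $x_t\xrightarrow{\omega(t)}x_t'$ of $\Q$ with
\begin{equation}\label{eq:witness}
q_t=\phi(x_t,s_t),\qquad q_{t+1}=\phi(x_t',s_{t+1}),\qquad s_{t+1}=\suf_j(s_t\omega(t)).
\end{equation}
Note that $x_t'$ and $x_{t+1}$ may differ. Moreover, $q_0=\phi(\bar x,\diamond^j)$ for some $\bar x\in X_0$. By induction, $s_t=\omega|_{[t-j,t-1]}$ for all $t$.

\emph{2) Pasts propagate forward.} We show that
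\begin{equation}\label{eq:past}
\omega|_{[t-p-j,t-j-1]}\in A_t\qquad\text{for all }t\geq0 .
\end{equation}
For $t=0$ this follows from $\diamond^{p+j}\in P_{p+j}(\bar x)$. If it holds for $t$, then \eqref{eq:witness} gives
\begin{equation}\label{eq:past2}
\omega|_{[t-p-j,t-1]}\in P_{p+j}(x_t).
\end{equation}
Lem.~\ref{lem:splice} yields $\omega|_{[t+1-p-j,t]}\in P_{p+j}(x_t')$. The last $j$ symbols of this string form $s_{t+1}$. By \eqref{eq:witness}, its first $p$ symbols therefore form an element of $A_{t+1}$. This proves \eqref{eq:past}, and with it \eqref{eq:past2}, for all $t$.

\emph{3) Futures propagate backward.} We show by induction on $i\in\{0,\dots,m\}$ that, for all $t\geq0$, the string $\omega|_{[t,t+i-1]}$ is a prefix of an element of $C_t$. For $i=0$ this holds because $C_t\neq\emptyset$. Let $i<m$, and let $c\in C_{t+1}=F_m(x_t')$ have the prefix $\omega|_{[t+1,t+i]}$. By Lem.~\ref{lem:splice}, $\pre_m(\omega(t)c)\in F_m(x_t)=C_t$, and this string has the prefix $\omega|_{[t,t+i]}$. For $i=m$ we obtain
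\begin{equation}\label{eq:future}
\omega|_{[t,t+m-1]}\in C_t\qquad\text{for all }t\geq0 .
\end{equation}

\emph{4) All windows belong to $\Pi_{l+1}$.} By \eqref{eq:future}, $\omega|_{[t+1,t+m]}\in C_{t+1}=F_m(x_t')$. Together with \eqref{eq:past2} and Lem.~\ref{lem:splice}, this gives $\omega|_{[t-p-j,t+m]}\in\Pi_{l+1}$ for all $t\geq0$. This covers all windows which end at time $m$ or later. Furthermore, $\omega|_{[0,m-1]}\in C_0=F_m(\bar x)$ with $\bar x\in X_0$. So $\omega$ agrees with a signal of $\Q$ at all times before $m$, which covers the remaining windows. Hence $\omega\in\Bl$.\hfill$\square$

\subsection{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

We treat the three statements separately.

\emph{(i)} Let $\omega^*$ be a de Bruijn sequence, i.e., a sequence of period $M$ in which every string of $W^l$ starts exactly once per period. Let $\Q$ be a cycle of $M$ states, with one initial state, which emits $\omega^*$. Every string of $W^l$ has only one continuation in $\Pi_{l+1}$. With \eqref{eq:prefix} this gives $\Bl=\{\omega^*\}$.

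Every abstraction of $\Q$ has a trajectory. If it has fewer than $M$ states, it therefore has a reachable cycle of length less than $M$, and it generates a signal which is eventually periodic with such a period. This signal is not $\omega^*$, because every tail of $\omega^*$ contains $M$ different strings of length $l$. So the abstraction is not $l$-tight.

\medskip
\emph{(ii)} Write $b=b_1$ and $\tau=\lceil\log8r\rceil$. We may assume $b\geq1$. Let $|\cA|=2rb$ and $|\cC|=\tau b$, so that \eqref{eq:budget} holds.

\emph{Choice of $\Gamma$.} We claim that there is a map $\Gamma$ with $|\Gamma(a)|\leq2\tau$ for all $a$ and
\begin{equation}\label{eq:disperser}
\Big|\bigcup_{a\in S}\Gamma(a)\Big|>\frac{\tau b}{2}\qquad\text{for all }S\subseteq\cA\text{ with }|S|=b .
\end{equation}
Let each $\Gamma(a)$ be the set of values of $2\tau$ uniform samples from $\cC$, all samples being independent. For fixed $S$ and fixed $D\subseteq\cC$ with $|D|\leq|\cC|/2$, the union lies in $D$ with probability at most $2^{-2\tau b}$. Hence \eqref{eq:disperser} fails with probability at most
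\[
\binom{2rb}{b}\,2^{\tau b}\,2^{-2\tau b}\leq\big(2\mathrm e\,r\,2^{-\tau}\big)^b\leq(\mathrm e/4)^b<1 .
\]
This proves the claim. Fix such a $\Gamma$.

\emph{Heavy states.} Let $(\Qa,\R)$ be an $l$-tight abstraction of $\Q_\Gamma$ with overlap at most $r$. For $q\in\Xa$, let $D_q$ be the union of the sets $\Gamma(a)$ over all $a\in\cA$ which reach $q$. By Lem.~\ref{lem:test},
\begin{equation}\label{eq:Dq}
(x_T,q)\in\R\ \Rightarrow\ D_q\subseteq T .
\end{equation}
Call $q$ \emph{heavy} if $|D_q|>\tau b/2$. Call $T\subseteq\cC$ \emph{rich} if $\Gamma(a)\subseteq T$ for at least $rb$ strings $a\in\cA$.

Let $T$ be rich. Each of these strings leads to $x_T$ in $\Q_\Gamma$. By simulation, it reaches one of the at most $r$ abstract states related to $x_T$. One of these states is thus reached by at least $b$ strings, and it is heavy by \eqref{eq:disperser}. In view of \eqref{eq:Dq}, every rich set contains $D_q$ for some heavy $q$.

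\emph{Counting.} Choose $T$ at random by omitting each element of $\cC$ independently with probability $1/(8\tau)$. For each $a$ we have $\Pr[\Gamma(a)\not\subseteq T]\leq\frac14$. The expected number of $a\in\cA$ with $\Gamma(a)\not\subseteq T$ is therefore at most $rb/2$. By Markov's inequality, $T$ is rich with probability at least $\frac12$. On the other hand, for each heavy $q$,
\[
\Pr[D_q\subseteq T]\leq\Big(1-\frac1{8\tau}\Big)^{\tau b/2}\leq\exp(-b/16).
\]
A union bound gives $\frac12\leq|\Xa|\exp(-b/16)$, as claimed.

\medskip
\emph{(iii)} Write $b=b_2$. We may assume $b\geq1$, which implies $r\leq M$. If $b<k\log r$, then $2^{b/k}<r\leq M$ and the claim follows from (i). So assume $b\geq k\log r$. Let $|\cA|=4rb$ and $|\cC|=2b$, so that \eqref{eq:budget} holds.

\emph{Choice of $\Gamma$.} For an update map $\gamma$ as in Def.~\ref{def:sig}, let $\gamma^*(a)$ be the memory value after reading $a$ from the initial value. We claim that there is a map $\Gamma$, whose values are singletons, such that for every $\gamma$ one of the sets
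\[
D_{\gamma,\mu}:=\bigcup\{\Gamma(a)\mid a\in\cA,\ \gamma^*(a)=\mu\},\qquad\mu\in\{1,\dots,r\},
\]
has more than $b$ elements. Choose the singletons independently and uniformly. If the claimed property fails, there are a map $\gamma$ and sets $D_1,\dots,D_r\subseteq\cC$ of size at most $b$ with $\Gamma(a)\subseteq D_{\gamma^*(a)}$ for all $a\in\cA$. For fixed $\gamma,D_1,\dots,D_r$, this has probability at most $2^{-4rb}$. There are $r^{kr}\leq2^{rb}$ maps $\gamma$ and at most $2^{2rb}$ tuples of sets. The failure probability is thus at most $2^{-rb}<1$. Fix a $\Gamma$ with the claimed property.

\emph{Counting.} Consider an $l$-tight abstraction of $\Q_\Gamma$ which is signal driven with memory $r$, with maps $\gamma$ and $\phi$. Choose $\mu$ such that $D:=D_{\gamma,\mu}$ has more than $b$ elements. Let $\emptyset\neq T\subseteq D$ and $c\in T$. There is an $a\in\cA$ with $\Gamma(a)=\{c\}$ and $\gamma^*(a)=\mu$. The plant has a chain for $a$ leading to $x_T$, and it arrives there with memory $\mu$. Hence $q_T:=\phi(x_T,\mu)$ is defined, is related to $x_T$, and is reached by $a$.

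If $q_T=q_{T'}$ for a nonempty $T'\subseteq D$, then Lem.~\ref{lem:test} gives $c\in T'$. As $c\in T$ was arbitrary, $T\subseteq T'$, and by symmetry $T=T'$. So the states $q_T$ are distinct, and $|\Xa|\geq2^{b+1}-1\geq2^{b/k}$.\hfill$\square$

\subsection{Proof of Thm.~\ref{thm:pwa}\,(i)}\label{app:pwa}

All constants in this proof may depend on the plant. Let $g\in G$ and $v\in W^n$ with $1\leq n\leq l$. By Def.~\ref{def:pwa}, the pair $(g,v)$ determines the sequence of modes and affine maps along any path labeled $v$ which starts in mode $g$. The set $Z_{g,v}$ of all $z$ for which $(g,z)$ has such a path is therefore a polyhedron given by $O(l)$ inequalities. The path ends in $(g_v,f_{g,v}(z))$ for a fixed mode $g_v$ and a fixed affine map $f_{g,v}$. For $v=\lambda$ we let $Z_{g,v}=\mathbb R^d$, $g_v=g$ and $f_{g,v}=\mathrm{id}$.

Since the plant is live and reachable, the following holds for every state $(g',z')$.
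\begin{itemize}
\item A string $v\in W^m$ belongs to $F_m(g',z')$ iff $z'\in Z_{g',v}$.
\item A string $v\in W^p$ belongs to $P_p(g',z')$ iff $z'\in f_{g,v}(Z_{g,v})$ for some $g$ with $g_v=g'$.
\item For $n<p$ and $v\in W^n$, the string $\diamond^{p-n}v$ belongs to $P_p(g',z')$ iff the same condition holds with $Z_{g,v}$ replaced by its intersection with $\{z\mid(g,z)\in X_0\}$.
\end{itemize}
Each of these images is the projection to $\mathbb R^d$ of a polyhedron in $\mathbb R^{2d}$ given by $O(l)$ inequalities. One step of Fourier--Motzkin elimination, which also applies to strict inequalities, at most squares the number of inequalities. After $d$ steps, each image is described by $O(l^{2^d})$ inequalities.

Only strings in $V_p$ and $V_m$ need to be considered. Hence the pair $(P_p(x),F_m(x))$, and with it the state of $\Qa^{p,0,m}$, is determined by the mode of $x$ and by the signs of
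\[
H=O\big(l^{2^d}(N_p+N_m)\big)
\]
affine functions on $\mathbb R^d$. An arrangement of $H$ hyperplanes in $\mathbb R^d$ has $O(H^d)$ faces of all dimensions \cite[Sec.~6.1]{Matousek}, so only $O(H^d)$ sign vectors occur. This proves the size bound. The two growth rates follow from $N_n=2^{(h+o(1))n}$ and Thm.~\ref{thm:window}, with $(p,m)=(0,l)$ and $(p,m)=(\lfloor l/2\rfloor,\lceil l/2\rceil)$, respectively.\hfill$\square$

\end{document}
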